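# Byzantine-Resilient Distributed Optimization: The Exact Network Cost of Auxiliary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that jointly minimize convex functions on $\mathbb R^d$ can withstand Byzantine neighbors by filtering states according to their distance from a common auxiliary point. Known filters that control this distance and also reach consensus need a network whose robustness grows linearly with $d$. We ask how many auxiliary points a network can afford when each regular agent has at most $F$ Byzantine neighbors. For memoryless, unbiased filters that keep the disagreement proportional to the step-size, we show that $m\le d$ affinely independent auxiliary points require exactly $((m+1)F+1)$-robustness. In particular, the scalar condition $2F+1$ supports one auxiliary point in every dimension. Our filter trims in coordinates that turn balls into cubes, and drives the regular states into an intersection of balls that contains the global minimizer. We also show that using no auxiliary point is as expensive as using $d$ of them: reference-free filters need $((d+1)F+1)$-robustness merely to reach consensus and stay bounded.

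## I. Introduction

In distributed optimization, each agent in a network holds a cost function, and the agents seek a common minimizer of the average by exchanging estimates with their neighbors. Byzantine agents, which may send arbitrary messages, rule out an exact solution. For scalar functions, discarding extreme values still brings the regular agents to agreement near the minimizer [4], [5]. It suffices that the network be $(2F+1)$-robust, where $F$ bounds the number of Byzantine neighbors of a regular agent.

For functions on $\mathbb R^d$, Kuwaranancharoen, Xin and Sundaram [1] introduced a common *auxiliary point*. A distance filter confines the states to a ball around this point, and a min-max filter produces consensus. Together they require $((2d+1)F+1)$-robustness. The distance filter alone works on $(2F+1)$-robust graphs, but has no consensus guarantee [2], [3]. Filters that stay in the convex hull of the regular states [7]–[9] control the distance to every point at once, and work with $((d+1)F+1)$-robustness [8]. To our knowledge, this is the best known condition for a filter with both guarantees. Weaker conditions are known for agreement in a product of low-dimensional hulls [10] and, on complete networks, in an inflated enclosing ball [11], [12]. Those methods allow the distance to a given point to increase.

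In this paper, we treat the number $m$ of auxiliary points as a parameter. Each point supplies a ball containing the minimizer, so additional points sharpen the guarantee and insure against a poorly chosen one. We determine the robustness that they require, in the sense made precise in Corollary 1 and Theorem 5.

| Affinely independent auxiliary points | Necessary and sufficient robustness |
|---|---|
| none | $(d+1)F+1$ |
| $1\le m\le d$ | $(m+1)F+1$ |
| $m=d+1$ | $(d+1)F+1$ |

For $m=1$, we also give an optimality gap that vanishes with the heterogeneity of the gradients, wherever the auxiliary point lies.

## II. Notation and Terminology

### A. General Notation

We write $[n]=\{1,\dots,n\}$, and $[x]_\ell$ for the $\ell$-th component of $x$. A *signed coordinate* is one of the maps $x\mapsto\pm[x]_\ell$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathcal B(c,R)$ is a closed Euclidean ball.

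### B. Graph Theory

The network is a directed graph on $N\ge2$ nodes $v_1,\dots,v_N$. A *clique* is a set of nodes joined to one another in both directions.

**Definition 1** ([6]). A set of nodes is *$r$-reachable* if one of its members has at least $r$ in-neighbors outside it. A graph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one is $r$-reachable.

If $r\ge2$, every node of an $r$-robust graph has at least $r$ in-neighbors, as one sees from a singleton and its complement.

### C. Adversarial Behavior

Byzantine nodes may send any vectors, and different vectors to different recipients. The remaining nodes are regular and form the set $\mathcal R$. Throughout, $F\ge1$ and the Byzantine set is *$F$-local*: every regular node has at most $F$ Byzantine in-neighbors.

## III. Problem Formulation

Each regular node holds $f_i:\mathbb R^d\to\mathbb R$. The goal is to approximately minimize $f=\frac1{|\mathcal R|}\sum_{v_i\in\mathcal R}f_i$, whose minimum we denote by $f^*$.

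**Assumption 1.** Each $f_i$ is convex, has a nonempty bounded set of minimizers, and has subgradients of norm at most $L$.

A *filter* is a map $\Phi(x;Y)$ from a node's own state and the multiset of received vectors to $\mathbb R^d$. The same map is used at all nodes, at all times and on all graphs. From arbitrary initial states, the regular nodes run
$$z_i[k]=\Phi(x_i[k];Y_i[k]),\qquad x_i[k+1]=z_i[k]+e_i[k].\tag{1}$$
Unless stated otherwise, $e_i[k]=-\eta[k]g_i[k]$ with $g_i[k]\in\partial f_i(z_i[k])$.

**Definition 2.** A filter *protects* $c\in\mathbb R^d$ if
$$\|\Phi(x;Y)-c\|\le\max_{y\in\{x\}\cup Y'}\|y-c\|$$
for every $Y'$ obtained by deleting at most $F$ entries of $Y$.

This is the property that the distance filter provides [1, Prop. 1]. The constant filter $\Phi\equiv c$ also has it, but performs no optimization. The next condition excludes it.

**Definition 3.** A filter is *unbiased* if $\|\Phi(x;Y)-x\|\le C\max_{y\in Y}\|y-x\|$, for a constant $C$ that may depend on $|Y|$.

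**Definition 4.** A filter has *linear gain* on a graph if there is a constant $C$ such that every execution of (1), with arbitrary vectors $e_i[k]$, satisfies
$$\limsup_k\max_{v_i,v_j\in\mathcal R}\|x_i[k]-x_j[k]\|\le C\limsup_k\max_{v_i\in\mathcal R}\|e_i[k]\|.$$

Linear gain gives consensus for vanishing step-sizes, as in [1], [4], and disagreement $O(\eta)$ for a constant step-size $\eta$, as studied in [3].

Let $\hat x_1,\dots,\hat x_m$ be affinely independent points known to all regular nodes. We seek the least $r$ for which some unbiased filter protects all of them and has linear gain on every $r$-robust graph.

## IV. A Resilient Algorithm with $m$ Auxiliary Points

Let $1\le m\le d$, and let $E$ be the affine hull of the auxiliary points. Choose orthonormal affine coordinates $x=(p,q)\in\mathbb R^{m-1}\times\mathbb R^{d-m+1}$ in which $E=\{q=0\}$. Algorithm 1 uses two operations, $\phi$ and $\mathrm{mid}_s$, which are defined below it.

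> **Algorithm 1: Ball-to-Cube Filtering Dynamics**
>
> At each time $k$, every $v_i\in\mathcal R$ does the following.
> 1. Broadcast $x_i[k]$ and receive $Y_i[k]$.
> 2. For its own and each received vector $(p,q)$, form $(p,\|q\|)\in\mathbb R^m$ and $\phi(q)$.
> 3. $(p',\rho')\gets\mathrm{mid}_m$ of the vectors $(p,\|q\|)$.
> 4. $[y']_\ell\gets\mathrm{mid}_1$ of the numbers $[\phi(q)]_\ell$, for each $\ell$.
> 5. $y''\gets y'$ with each component clipped to $[-\rho',\rho']$.
> 6. $z_i[k]\gets(p',\phi^{-1}(y''))$.
> 7. $x_i[k+1]\gets z_i[k]-\eta[k]g_i[k]$.

**The map $\phi$.** This is the classical radial homeomorphism from balls to cubes:
$$\phi(q)=\frac{\|q\|}{\|q\|_\infty}\,q,\qquad\phi^{-1}(y)=\frac{\|y\|_\infty}{\|y\|}\,y,\qquad\phi(0)=0.$$
It satisfies $\|\phi(q)\|_\infty=\|q\|$.

**The operation $\mathrm{mid}_s$.** Let $Y$ be a multiset of at least $(s+1)F+1$ vectors in $\mathbb R^s$. Its *kernel* [7] is the intersection of the convex hulls of all multisets obtained by deleting $F$ entries. Let $\kappa_\ell^+$ and $\kappa_\ell^-$ be the kernel points with largest and smallest $\ell$-th component, with ties broken lexicographically. Adapting the rule of Yan et al. [8], we set
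$$\mathrm{mid}_s(x;Y)=\frac x2+\frac1{4s}\sum_{\ell=1}^s(\kappa_\ell^++\kappa_\ell^-).$$
For $s=1$, the points $\kappa_1^\pm$ are the $(F+1)$-th largest and smallest entries of $Y$.

**Remark 1.** The only convex geometry in Algorithm 1 takes place in $\mathbb R^m$. For $m=1$, line 5 has no effect, because $\mathrm{mid}_1$ is monotone and odd. The filter is then component-wise trimming of $\phi(x-\hat x_1)$, which takes $O(d|Y|)$ operations.

## V. Assumptions and Main Results

**Assumption 2.** The step-sizes are positive and non-increasing, $\eta[k]\to0$, and $\sum_k\eta[k]=\infty$.

**Assumption 3.** The graph is $((m+1)F+1)$-robust.

Let $\chi(p,q)=(p,\phi(q))$. The following bounds are proved in the Appendix.

**Lemma 1.** For all $x,x'\in\mathbb R^d$,
$$\|\chi(x)-\chi(x')\|_\infty\le3\sqrt d\,\|x-x'\|,\qquad\|x-x'\|\le3\sqrt d\,\|\chi(x)-\chi(x')\|_\infty.$$

### A. Convergence to Consensus

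**Definition 5.** A real function $a$ is *$s$-responsive* for a filter if the following holds for all $b\in\mathbb R$ and $\delta\ge0$. Suppose that

- $a\ge b$ at the state of a regular node and at the states of all its regular in-neighbors, and
- $a\ge b+\delta$ at its own state, or at the states of $sF+1$ regular in-neighbors.

Then its filter output $z$ satisfies $a(z)\ge b+\delta/(4s)$.

Taking $\delta=0$ shows that filtering never lowers the minimum of a responsive function over the regular states.

**Lemma 2.** The kernel is nonempty, and $\mathrm{mid}_s$ returns a convex combination of the node's own vector and those of its regular in-neighbors. Every signed coordinate is $s$-responsive for $\mathrm{mid}_s$.

*Proof.* Any $s+1$ of the hulls defining the kernel omit at most $(s+1)F$ entries in total, so they share an entry. By Helly's theorem, the kernel is nonempty. One of the hulls omits all Byzantine entries, which gives the second claim.

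Suppose that a half-space contains $sF+1$ entries. It shares an entry with any $s$ of the hulls, so by Helly's theorem it meets the kernel. For the half-space $\{\pm[x]_\ell\ge b+\delta\}$, this gives $\pm[\kappa^\pm_\ell]_\ell\ge b+\delta$. The points $\kappa_\ell^\pm$ and the node's own vector all have weight at least $1/(4s)$, and responsiveness follows. ∎

**Proposition 1.** Every signed coordinate of $\chi$ is $m$-responsive for the filter of Algorithm 1. This filter is unbiased and protects every point of $E$.

*Proof.* For the components of $p$, responsiveness is Lemma 2. Let $a(p,q)=\pm[\phi(q)]_\ell$, and suppose the hypotheses of Definition 5 hold with $s=m$. Since $a(p,q)\le\|q\|$ everywhere, they also hold for the function $\|q\|$. Applying Lemma 2 to lines 3 and 4, both $\rho'$ and $\pm[y']_\ell$ are at least $b+\delta/(4m)$. After clipping,
$$a(z)=\pm[y'']_\ell\ge\min\{\pm[y']_\ell,\rho'\}\ge b+\delta/(4m).$$

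In particular, each component of $\chi(z)$ lies between the extreme values of that component over the node and its regular in-neighbors. By Lemma 1, the filter is unbiased with $C=9d$.

Finally, let $c=(c',0)\in E$. Since $\|\phi^{-1}(y'')\|=\|y''\|_\infty\le\rho'$, we have $\|z-c\|\le\|(p'-c',\rho')\|$. By Lemma 2, $(p'-c',\rho')$ is a convex combination of vectors $(p_j-c',\|q_j\|)$ belonging to the node and its regular in-neighbors. These vectors have norms $\|x_j-c\|$. ∎

The next lemma extends the shrinking-sets argument of [4], [6] to a pair of functions.

**Lemma 3.** Let the graph be $((s+1)F+1)$-robust, let $a_1,a_2$ be $s$-responsive, and let $\alpha=1/(4s)$ and $\Delta\ge0$. Suppose that at every regular state at time $k$,
$$a_1\ge b_1,\qquad a_2\ge b_2,\qquad a_1+a_2\ge b_1+b_2+\Delta.$$
Suppose also that $a_j(x_i[l+1])\ge a_j(z_i[l])+\mu_j[l]$ for $j\in\{1,2\}$, $v_i\in\mathcal R$ and $k\le l<k+N$. Then
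$$\sum_{j=1}^2\min_{v_i\in\mathcal R}a_j(x_i[k+N])\ge\sum_{j=1}^2\Big(b_j+\sum_{l=k}^{k+N-1}\mu_j[l]\Big)+\frac{\alpha^N\Delta}2.$$

*Proof.* Put $b_j[t]=b_j+\sum_{l=k}^{k+t-1}\mu_j[l]$. By induction, $a_j\ge b_j[t]$ at all regular states at time $k+t$. Define
$$\mathcal S_j[t]=\{v_i\in\mathcal R:\ a_j(x_i[k+t])<b_j[t]+\alpha^t\Delta/2\}.$$
These two sets are disjoint at $t=0$, and responsiveness gives $\mathcal S_j[t+1]\subseteq\mathcal S_j[t]$. While both are nonempty, one of them contains a node with $(s+1)F+1$ in-neighbors outside it. At least $sF+1$ of these are regular, so that node leaves its set at the next step. Hence one of the sets is empty at $t=N$. ∎

**Theorem 1 (Consensus).** Under Assumption 3, the filter of Algorithm 1 has linear gain. If Assumptions 1 and 2 also hold, then $\|x_i[k]-x_j[k]\|\to0$ for all $v_i,v_j\in\mathcal R$.

*Proof.* Let $a$ be a coordinate of $\chi$, and let $\Delta[k]$ be its maximum minus its minimum over the regular states. Suppose that $\|e_i[l]\|\le\epsilon$ for all regular nodes and all $l\ge k$. Apply Lemma 3 with $a_1=a$ and $a_2=-a$, taking $b_j$ to be the minimum of $a_j$ and $\mu_j=-3\sqrt d\,\epsilon$. This gives
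$$\Delta[k+N]\le\big(1-\tfrac12(4m)^{-N}\big)\Delta[k]+6N\sqrt d\,\epsilon.$$
Thus $\limsup_k\Delta[k]\le12N(4m)^N\sqrt d\,\epsilon$, and Lemma 1 completes the proof. ∎

The same argument shows that $\mathrm{mid}_d$, used directly as a filter, has linear gain on $((d+1)F+1)$-robust graphs. By Lemma 2, it is unbiased and protects every point. This is essentially the result of [8].

### B. Where Do the States End Up?

For $c\in\mathbb R^d$, define
$$R(c)=\sup\{\|x-c\|:\ \langle g,x-c\rangle\le0\text{ for some }v_i\in\mathcal R,\ g\in\partial f_i(x)\}.$$
Any such $x$ has $f_i(x)\le f_i(c)$. Assumption 1 makes the sublevel sets bounded, so $R(c)$ is finite. The next result is a sharpened form of [1, Thm. 2 and Prop. 3], applied to every protected point.

**Theorem 2 (Convergence).** Under Assumptions 1–3, Algorithm 1 satisfies $\limsup_k\|x_i[k]-c\|\le R(c)$ for all $c\in E$ and $v_i\in\mathcal R$. Hence the regular states are bounded and converge to the set
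$$\bigcap_{c\in E}\mathcal B(c,R(c)),$$
which contains every minimizer of $f$.

*Proof.* Fix $c\in E$, $\sigma>R(c)$ and $\epsilon>0$. The pairs $(x,g)$ with $\|x-c\|=\sigma$ and $g\in\partial f_i(x)$ for a regular node form a compact set. On this set, $\langle g,x-c\rangle\ge\gamma$ for some $\gamma>0$. Monotonicity of $\partial f_i$ along rays from $c$ extends the bound to all $x$ with $\|x-c\|\ge\sigma$.

Let $D[k]=\max_{v_i\in\mathcal R}\|x_i[k]-c\|$, and take $k$ so large that $\eta[k]L^2\le\gamma$ and $\eta[k]L\le\epsilon$. If $\|z_i[k]-c\|<\sigma$, then $\|x_i[k+1]-c\|\le\sigma+\epsilon$. Otherwise, Proposition 1 gives
$$\|x_i[k+1]-c\|^2\le D[k]^2-2\gamma\eta[k]+\eta[k]^2L^2.$$
Therefore $D[k+1]^2\le\max\{D[k]^2-\gamma\eta[k],(\sigma+\epsilon)^2\}$. Since $\sum_k\eta[k]=\infty$, we have $D[k]\le\sigma+\epsilon$ for all large $k$.

At a minimizer $x^*$ of $f$, there are subgradients $g_i\in\partial f_i(x^*)$ with sum zero. One of them satisfies $\langle g_i,x^*-c\rangle\le0$, so $\|x^*-c\|\le R(c)$. ∎

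The radius $R(\hat x_1)$ is at most the radius $R^*$ of [1]. Indeed, the proof of [1, Prop. 3] shows that $\langle g,x-\hat x_1\rangle>0$ for every subgradient at a point $x\notin\mathcal B(\hat x_1,R^*)$.

**Example 1.** If $f_i(x)=\|x-x_i^*\|$, then $R(c)=\max_i\|x_i^*-c\|$. When the $x_i^*$ lie in $E$, the states converge to the smallest ball enclosing them, however distant the auxiliary points are.

As noted in [1, Remark 2], a bound around the auxiliary point does not show that the states improve on that point. For $m=1$, a small change to the filter gives such a guarantee. Take $\hat x_1=0$. Fix a non-decreasing $C^1$ function $\theta$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. For any $r_0>0$, let
$$\phi_0(x)=\Lambda(x)x,\qquad\Lambda(x)=\big(\|x\|/\|x\|_\infty\big)^{\theta(\|x\|/r_0)},\qquad\Lambda(0)=1.$$
The *softened filter* applies $\phi_0$, then $\mathrm{mid}_1$ in each component, and then $\phi_0^{-1}$.

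**Theorem 3 (Accuracy).** Let Assumptions 1 and 2 hold on a $(2F+1)$-robust graph. The softened filter has linear gain, and the regular states converge to $\mathcal B(0,\bar R)$, where $\bar R=\max\{R(0),r_0\}$. If, in addition, the $f_i$ are differentiable and $\|\nabla f_i-\nabla f\|\le G$ on this ball, then
$$\limsup_kf(x_i[k])-f^*\le C\bar RG\qquad\text{for all }v_i\in\mathcal R,$$
where $C$ depends only on $d$ and $N$.

The proof is in the Appendix. The difficulty is that $\phi_0$ has creases, where several components are largest in magnitude, and the adversaries might trap the states along one. We use Lemma 3 to show that the states cannot follow a crease unless the gradient is within $O(G)$ of being tangent to it. The limiting motion is then an approximate gradient flow.

### C. Can a Less Robust Network Suffice?

We will use two families of graphs. The second is defined for $1\le s<M$ with $M\ge2s-1$. Put $r=(s+1)F$. The graph $\mathcal H(M,s)$ consists of disjoint cliques $\mathcal K_1,\dots,\mathcal K_M$ and a set $\mathcal A$ of $F$ further nodes, each joined in both directions to every other node. For each $s$-element set $B\subseteq[M]\setminus\{a\}$, the clique $\mathcal K_a$ has $2r$ nodes of *type* $B$. Outside $\mathcal K_a\cup\mathcal A$, the in-neighbors of such a node are $F$ nodes from each $\mathcal K_b$ with $b\in B$.

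**Lemma 4.** (a) A graph is $r$-robust if it has a clique of at least $2r$ nodes in which every other node has at least $r$ in-neighbors.

(b) The graph $\mathcal H(M,s)$ is $(s+1)F$-robust.

*Proof.* Call a nonempty set *insular* if it is not $r$-reachable. An insular set that meets a clique omits fewer than $r$ of its nodes. Two disjoint insular sets therefore cannot meet the same clique of size at least $2r$. This proves (a), since there every insular set meets the clique.

For (b), suppose there are two disjoint insular sets. An insular set that meets $\mathcal A$ meets all the cliques, so neither set meets $\mathcal A$. One of them meets at most $\lfloor M/2\rfloor$ cliques, and so avoids the cliques indexed by some $s$-element set $B$. It contains a node of type $B$. That node has $sF+F=r$ in-neighbors outside the set, a contradiction. ∎

**Theorem 4 (Necessity).** Let a filter protect $\hat x_1,\dots,\hat x_m$.

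(a) Suppose that $m\le d$ and the filter is unbiased. There are an $(m+1)F$-robust graph and a constant $L$ such that, for every sufficiently small constant step-size $\eta$, some costs satisfying Assumption 1 admit a stationary execution with disagreement at least $\sqrt\eta$.

(b) Suppose that $m\ge2$. On some $(\lceil m/2\rceil+1)F$-robust graph, there is a stationary execution with $e_i[k]\equiv0$ in which the regular states disagree.

*Proof.* We first record a way of holding a node in place. If $y=\sum_j\lambda_j\hat x_j$ is a convex combination, then $\sum_j\lambda_j(\|z-\hat x_j\|^2-\|y-\hat x_j\|^2)=\|z-y\|^2$. Hence
$$\|z-\hat x_j\|\le\|y-\hat x_j\|\ \text{ for all }j\quad\Longrightarrow\quad z=y.\tag{2}$$
Translate so that $\sum_j\hat x_j=0$. Any $m-1$ auxiliary points then form a basis of $E$. So for each $a\in[m]$, there is $u_a\in E$ with $\langle u_a,\hat x_j\rangle=1$ for all $j\ne a$.

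(a) Let $\omega$ be a unit vector orthogonal to $E$, and put $y_a=\sqrt\eta\,\omega+\eta u_a$. For small $\eta$ and $j\ne a$,
$$\|y_a-\hat x_j\|^2=\|\hat x_j\|^2-\eta+\eta^2\|u_a\|^2\le\|\hat x_j\|^2.\tag{3}$$
Let $r=(m+1)F$. Take a clique of $2r$ nodes, and one further node with exactly $r$ in-neighbors and no out-neighbors. This graph is $r$-robust by Lemma 4(a).

Place the further node at $0$. Let $F$ of its in-neighbors be Byzantine, and place $F$ of the others at each $y_a$. Place the rest of the clique at $y_1$. The Byzantine nodes send $y_1$ within the clique and $0$ to the further node.

For the further node, delete the $F$ copies of $y_j$ in Definition 2. By (3), its output satisfies $\|z-\hat x_j\|\le\|\hat x_j\|$ for every $j$, so $z=0$ by (2). The clique nodes receive only vectors within $O(\eta)$ of their own states. By unbiasedness, all the vectors $g_i=(z_i-x_i)/\eta$ have norm at most some $L$ independent of $\eta$.

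Let $f_i$ be the Huber function whose gradient at $x$ is the projection of $x-z_i+g_i$ onto $\mathcal B(0,L)$. Then $z_i-\eta\nabla f_i(z_i)=x_i$ for every regular node. The execution is stationary, and $\|y_1\|\ge\sqrt\eta$.

(b) For small $\epsilon>0$, let $t_a$ be the smaller root of $2t-t^2\|u_a\|^2=\epsilon$, and put $y_a=t_au_a$. These points tend to $0$ with $\epsilon$, so they lie in the convex hull of the auxiliary points. Since $\langle u_a,\hat x_a\rangle=1-m<0$,
$$\|y_a-\hat x_j\|^2=\|\hat x_j\|^2-\epsilon\quad(j\ne a),\qquad\|y_a-\hat x_a\|>\|\hat x_a\|.$$
In particular, the $y_a$ are distinct.

In $\mathcal H(m,\lceil m/2\rceil)$, place $\mathcal K_a$ at $y_a$. Let the nodes of $\mathcal A$ be Byzantine and send each node its own state. A node at $y_a$ receives no vector farther than $y_a$ from $\hat x_a$. For $j\ne a$, the only received vectors farther than $y_a$ from $\hat x_j$ are at most $F$ copies of $y_j$. By Definition 2 and (2), its output is $y_a$. ∎

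**Corollary 1.** Let $1\le m\le d+1$. An unbiased filter that protects $\hat x_1,\dots,\hat x_m$ and has linear gain on every $r$-robust graph exists if and only if
$$r\ge(\min\{m,d\}+1)F+1.$$

*Proof.* For sufficiency, use Algorithm 1 if $m\le d$, and $\mathrm{mid}_d$ if $m=d+1$. For necessity, apply Theorem 4(a) to $\min\{m,d\}$ of the points. Disturbances of size at most $L\eta$ then sustain a disagreement of $\sqrt\eta$. ∎

Theorem 4(b) shows that the cost remains linear in $m$ even if unbiasedness is dropped and only asymptotic consensus is required.

### D. What If There Is No Auxiliary Point?

**Definition 6.** A filter is *reference-free* if

1. $\Phi(tx+b;tY+b)=t\Phi(x;Y)+b$ for all $t>0$ and $b\in\mathbb R^d$, and
2. the map $y\mapsto\Phi(0;y,\dots,y)$ is linear, for each number of copies of $y$.

The first condition says that the filter has no preferred point or length. Given the first, the second amounts to differentiability of that map at $0$. Component-wise trimmed means and medians are reference-free, as is $\mathrm{mid}_d$.

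In this subsection, the step-sizes satisfy Assumption 2, and $\eta[k+1]/\eta[k]$ is non-decreasing with limit $1$. This covers the choice $\eta[k]=c_1/(k+c_2)$ of [2]. The following lemma is proved in the Appendix.

**Lemma 5.** Suppose that, on some graph and for some Byzantine messages, a reference-free filter maps regular states $u_i$ to outputs $\zeta_i$. Suppose there is a unit vector $w$ with $\langle w,\zeta_i-u_i\rangle>0$ for all $v_i\in\mathcal R$. Then there are costs satisfying Assumption 1, and an execution on that graph, in which every regular state tends to infinity.

**Theorem 5 (No auxiliary point).** There is a reference-free filter that guarantees consensus and bounded regular states on every $r$-robust graph, for all costs satisfying Assumption 1, if and only if $r\ge(d+1)F+1$.

*Proof.* For sufficiency, use $\mathrm{mid}_d$. It has linear gain, and the proof of Theorem 2 applies with any $c$.

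For necessity, suppose that a reference-free filter has both guarantees for $r=(d+1)F$. Write $Ty=\Phi(0;y,\dots,y)$, with $r$ copies of $y$. Since the costs may vanish on a large ball, the filter cannot fix any configuration in which the regular states disagree.

**Step 1: $T$ is invertible.** Suppose $Ty=0$ with $y\ne0$. Take a clique of $2r$ nodes at $y$, and one node at $0$ that has $r$ in-neighbors and no out-neighbors. The filter fixes this configuration, which is impossible.

**Step 2: Some node moves on ambiguous information.** Choose $2d$ points, any $d+1$ of which are affinely independent. Place the cliques of $\mathcal H(2d,d)$ at these points, and let $\mathcal A$ send each node its own state. Some regular node must move. Translate that node to $0$. It receives $n_0\ge2r$ zeros and $F$ copies each of linearly independent vectors $y_1,\dots,y_d$, and its output is some $\zeta\ne0$.

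The vectors $Ty_j$ form a basis, so $\zeta\notin\mathrm{span}\{Ty_j:j\ne l\}$ for some $l$. Thus $\zeta$ and the vectors $-Ty_j$ with $j\ne l$ are linearly independent. Some unit vector $w$ has positive inner product with all of them.

**Step 3: That move can be exploited.** Take a clique of $n_0+1$ nodes at $0$. Add $d$ groups of $F$ nodes, with group $j$ at $y_j$. Each added node has exactly $r$ in-neighbors, all in the clique, and is an in-neighbor of every clique node. This graph is $r$-robust by Lemma 4(a).

Let group $l$ be Byzantine and send $y_l$. The filter displaces each clique node by $\zeta$, and each node of a group $j\ne l$ by $-Ty_j$. Lemma 5 now contradicts boundedness. ∎

For $d\ge2$, component-wise $\mathrm{mid}_1$ reaches consensus on $(d+1)F$-robust graphs by Lemma 3, so it can be driven to infinity. This explains the difficulty with component-wise filtering observed in [1]. Theorem 2 shows that applying the same rule to $\phi(x)$ removes the problem.

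## VI. Conclusion and Future Work

One auxiliary point can be protected under the scalar network condition, and each further independent point costs exactly $F$ units of robustness, up to $(d+1)F+1$. Reference-free filters must pay that maximum.

Our lower bounds concern memoryless filters that work on all $r$-robust graphs, and do not address protocols that relay messages. The constants in Theorems 1 and 3 are exponential in $N$, and it would be useful to improve them for particular networks. If linear gain is replaced by asymptotic consensus, our results place the threshold for $2\le m\le d$ between $(\lceil m/2\rceil+1)F+1$ and $(m+1)F+1$. We leave its exact value open.

## Appendix

### A. Proofs of Additional Lemmas

*Proof of Lemma 1.* Let $a$ and $b$ be norms with $a\le Kb$, and let $\psi(q)=q\,a(q)/b(q)$, with $\psi(0)=0$. If $b(q)\ge b(q')>0$, then
$$\psi(q)-\psi(q')=\frac{a(q)}{b(q)}(q-q')+\frac{a(q)-a(q')}{b(q)}q'+\frac{a(q')\big(b(q')-b(q)\big)}{b(q)b(q')}q'.$$
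Each term has $b$-norm at most $K\,b(q-q')$. The case $q'=0$ is immediate, so $\psi$ is $3K$-Lipschitz in the norm $b$. Hence $\phi$ is $3\sqrt d$-Lipschitz in $\|\cdot\|_\infty$, and $\phi^{-1}$ is $3$-Lipschitz in $\|\cdot\|$. The lemma follows from $\|\cdot\|_\infty\le\|\cdot\|\le\sqrt d\,\|\cdot\|_\infty$. ∎

*Proof of Lemma 5.* We prescribe a trajectory and then construct costs that generate it. Choose $\sigma>0$ with $\langle w,\zeta_i-u_i\rangle\ge2\sigma$ for all regular nodes. Put
$$a_i=\zeta_i-u_i-\sigma w,\qquad n_i=Kw-u_i,$$
where $K>0$ is so large that $\langle n_i,w\rangle>0$ and $\langle n_i,Kw-\zeta_i\rangle>0$ for all $i$. The numbers $\epsilon_k=1-\eta[k+1]/\eta[k]$ are non-increasing with limit $0$. Define $\tau_0=0$ and $\tau_{k+1}=\tau_k+\eta[k](\sigma+K\epsilon_k)$, so that $\tau_k\to\infty$.

Set $x_i[k]=\tau_kw+\eta[k]u_i$, and transform the Byzantine messages in the same way. By Definition 6, $z_i[k]=\tau_kw+\eta[k]\zeta_i$. Therefore
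$$\frac{z_i[k]-x_i[k+1]}{\eta[k]}=a_i-\epsilon_kn_i,\qquad\frac{z_i[k+1]-z_i[k]}{\eta[k]}=\sigma w+\epsilon_k(Kw-\zeta_i).\tag{4}$$
By the second identity, $\langle n_i,z_i[k]\rangle$ increases strictly to infinity. Let $h_i'$ equal $-\epsilon_k$ at the $k$-th of these numbers, be linear between them, and be constant to the left of the first. Its antiderivative $h_i$ is convex and Lipschitz. The convex function
$$\tilde f_i(x)=\langle a_i,x\rangle+h_i(\langle n_i,x\rangle)$$
has gradient $a_i-\epsilon_kn_i$ at $z_i[k]$, as the first identity in (4) requires.

Since $h_i'(t)\to0$ as $t\to\infty$, we have $\tilde f_i(z_i[k])/\|z_i[k]\|\to\langle a_i,w\rangle\ge\sigma$. For a large constant $B$, the function
$$f_i(x)=\max\{\tilde f_i(x),\ \tfrac\sigma2\|x\|-B\}$$
therefore agrees with $\tilde f_i$ near every $z_i[k]$. It is convex, Lipschitz and coercive, so it satisfies Assumption 1. ∎

### B. Proof of Theorem 3

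We proceed in five steps. The letter $C$ denotes constants that depend only on $d$ and $N$.

**Step 1: Consensus and boundedness.** For a unit vector $u$ and $t\ge0$, write $\phi_0(tu)=h(t,u)u$. From the definition,
$$t\le h\le\sqrt d\,t,\qquad1\le\partial_th\le C,\qquad|h(t,u)-h(t,u')|\le Ct\|u-u'\|.$$
Thus $\phi_0$ is a bijection. For $t\le t'$, $h=h(t,u)$ and $h'=h(t',u')$, these bounds give
$$|h-h'|\le C|t-t'|+Ct\|u-u'\|,\qquad|t-t'|\le|h-h'|+Ct\|u-u'\|.$$
By the identity $\|tu-t'u'\|^2=(t-t')^2+tt'\|u-u'\|^2$, both $\phi_0$ and its inverse are $C$-Lipschitz.

The signed coordinates of $\phi_0$ are $1$-responsive by Lemma 2, so the proof of Theorem 1 gives linear gain. Next, $\|\phi_0(x)\|_\infty\le\|x\|$, with equality if $\|x\|\ge r_0$. Hence $\|z_i[k]\|\le\max_{v_j\in\mathcal R}\|x_j[k]\|$ whenever $\|z_i[k]\|\ge r_0$. This is all that the proof of Theorem 2 needs for $c=0$ and $\sigma>\bar R$.

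**Step 2: Limit paths.** We use the limit-path method of stochastic approximation [13]. Let $y_i[k]=\phi_0(x_i[k])$ and $t_k=\sum_{l<k}\eta[l]$, and define the increments
$$I_i[k]=\big(y_i[k+1]-\phi_0(z_i[k])\big)/\eta[k].$$
For a signed coordinate $a$, responsiveness gives
$$\min_ia(y_i[k+1])\ge\min_ia(y_i[k])+\eta[k]\min_ia(I_i[k]),\tag{5}$$
where the minima are over regular nodes.

Fix a regular node $v_j$, and let $\tilde y(t)=y_j[k]$ for $t\in[t_k,t_{k+1})$. By (5), consensus and the bound $\|I_i[k]\|\le CL$, we have $\|\tilde y(t)-\tilde y(t')\|\le CL|t-t'|+o(1)$ as $t,t'\to\infty$.

Choose times $k_n\to\infty$ along which $f(x_j[k])$ approaches its limit superior. By the Arzelà–Ascoli argument, a subsequence of $\tilde y(t_{k_n}+\cdot)$ converges locally uniformly to a Lipschitz path $y:\mathbb R\to\mathbb R^d$. The path $x(t)=\phi_0^{-1}(y(t))$ lies in $\mathcal B(0,\bar R)$. We claim that
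$$\|\dot x(t)+\nabla f(x(t))\|\le CG\qquad\text{for almost every }t.\tag{6}$$

**Step 3: Local form of the increments.** The derivative of a Lipschitz function vanishes almost everywhere on its zero set. So it suffices to prove (6) at a time $t$ where $x$ and $y$ are differentiable, and where $a(y)=b(y)$ implies $a(\dot y)=b(\dot y)$ for all signed coordinates $a,b$.

Write $x=x(t)$ and $\nu=-\nabla f(x)$. Consider the iterations $k$ with $t_k-t_{k_n}\in[t,t+\delta]$. Let $o(1)$ denote terms that vanish, uniformly over these iterations, as $n\to\infty$ and then $\delta\to0$. Differentiable convex functions are $C^1$, so
$$z_i[k]=x+o(1),\qquad\|g_i[k]+\nu\|\le G+o(1).$$
If $x=0$, then $\phi_0$ is the identity near $x$, and (5) gives (6) directly.

Suppose $x\ne0$. Let $\mathcal P$ be the set of signed coordinates $a$ with $a(x)=\|x\|_\infty$. Let $\gamma_+$ and $\gamma_-$ be the largest and smallest values of $a(\nu)$ over $\mathcal P$. Near $x$, the maximum norm equals $\max_{a\in\mathcal P}a$. So for $z$ near $x$ and small $\eta>0$,
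$$\tau=\big(\|z+\eta\nu\|_\infty-\|z\|_\infty\big)/\eta\in[\gamma_-,\gamma_+].$$
The factor $\Lambda$ is a $C^1$ function of the two norms, and its derivative with respect to the maximum norm is $-\theta\Lambda/\|x\|_\infty$. Expanding to first order and using the Lipschitz bound on $\phi_0$, we find $\tau_i[k]\in[\gamma_-,\gamma_+]$ such that
$$\|I_i[k]-W(\tau_i[k])\|\le G',\qquad W(\tau)=\Lambda\nu+(\beta-\theta\Lambda\tau)\frac x{\|x\|_\infty}.\tag{7}$$
Here $G'=CG+o(1)$, the numbers $\Lambda\in[1,\sqrt d]$ and $\theta\in[0,1]$ are evaluated at $x$, and $\beta$ does not depend on $i$ or $k$.

**Step 4: Motion along a crease.** Let $a,b\in\mathcal P$ attain $\gamma_+$ and $\gamma_-$, respectively. Put $\Gamma=\gamma_+-\gamma_-$ and $\mu=\beta+(1-\theta)\Lambda\gamma_+$. For every $\tau\in[\gamma_-,\gamma_+]$,
$$a(W(\tau))\ge\mu,\qquad-b(W(\tau))\ge-\mu,\qquad a(W(\tau))-b(W(\tau))=\Lambda\Gamma\ge\Gamma.$$
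Take $a_1=a\circ\phi_0$ and $a_2=-b\circ\phi_0$, with $\mu_1[l]=\eta[l](\mu-G')$ and $\mu_2[l]=\eta[l](-\mu-G')$. By (7), Lemma 3 applies at time $k+1$ with
$$b_j=\min_ia_j(x_i[k])+\mu_j[k],\qquad\Delta=\eta[k]\Gamma.$$
Let $Q[k]=\min_ia_1(x_i[k])+\min_ia_2(x_i[k])$. Since the step-sizes are non-increasing, the lemma yields
$$Q[k+N+1]-Q[k]\ge\Big(\frac\Gamma{2(N+1)4^N}-2G'\Big)(t_{k+N+1}-t_k).$$
Sum over consecutive blocks in the window, let $n\to\infty$, divide by $\delta$, and let $\delta\to0$. The left side tends to $a(\dot y)-b(\dot y)$, which is zero because $a(y(t))=b(y(t))$. Hence $\Gamma\le CG$.

By (7), all the increments are now within $CG+o(1)$ of $W(\gamma_+)$. Then (5) gives $\|\dot y(t)-W(\gamma_+)\|\le CG$. On the other hand, $\phi_0(x+\delta\nu)=y(t)+\delta W(\gamma_+)+o(\delta)$ for $\delta>0$. Since $\phi_0^{-1}$ is Lipschitz, $\|x(t+\delta)-x-\delta\nu\|\le CG\delta+o(\delta)$. This proves (6).

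**Step 5: The optimality gap.** Let $C$ be the constant in (6). For almost every $t$,
$$\tfrac d{dt}f(x(t))\le-\|\nabla f(x(t))\|\big(\|\nabla f(x(t))\|-CG\big).$$
The ball $\mathcal B(0,\bar R)$ contains a minimizer of $f$, so $f-f^*\le2\bar R\|\nabla f\|$ on it. Fix $\epsilon>0$. Whenever $f(x(t))-f^*>2\bar R(CG+\epsilon)$, the derivative above is at most $-\epsilon^2$. If this inequality held at $t=0$, then $f(x(-t))\ge f(x(0))+\epsilon^2t$ for all $t>0$. That is impossible for a bounded path. Hence $f(x(0))-f^*\le2C\bar RG$, and $f(x(0))=\limsup_kf(x_j[k])$ by the choice of $k_n$. ∎
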